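# A Short Proof of the Xavier–Campêlo Facet Generating Procedure for the Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xavier and Campêlo showed how to lift facets of the stable set polytope from a contracted graph along a strong hypertree of $k$-cliques. The hypertree must span a $k$-partite induced subgraph in which one class has no outside neighbors, and the cliques are lifted in an order that peels the hypertree. We give a short, self-contained proof of their theorem by sorting the stable sets according to the last clique they miss. The proof also covers every other order for which the lifting coefficients are defined.

*Keywords:* stable set polytope, facets, sequential lifting, strong hypertrees

## 1 Introduction

Throughout, $G=(V,E)$ is a finite simple graph. A set of pairwise non-adjacent vertices is called *stable*. We identify sets of vertices with their incidence vectors, so that the *stable set polytope* of $G$ is

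$$\mathrm{STAB}(G)=\mathrm{conv}\{S\subseteq V: S\text{ is stable}\}\subseteq\mathbb R^V.$$

Many facets of this polytope are obtained from facets associated with smaller graphs. Padberg [6] and Nemhauser and Trotter [5] did this for induced subgraphs, by sequential lifting. Later constructions subdivide an edge [7], subdivide a star [2], or turn a vertex into a star [3]. Xavier and Campêlo [8, Theorem 3.4] extended these constructions by turning a $(k-1)$-clique into a $k$-partite graph spanned by a strong hypertree of cliques.

Their proof climbs a chain of faces of $\mathrm{STAB}(G)$. It computes the dimension of each face, uses strong hyperpaths to identify the smallest face with a smaller stable set polytope, and applies a general lifting theorem at every step. Corrêa, Delle Donne, Koch and Marenco [4, Theorem 1] obtained a variant for clique inequalities of projected graphs, with a proof that they describe as very similar. For stars, Au and Tunçel [1, Proposition 15] list tight stable sets directly, but they use non-sequential coefficients and take validity as a hypothesis.

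In this paper, we prove the theorem of [8], under its original hypotheses, by sorting the stable sets according to the last clique they miss. The sets that miss no clique correspond to the stable sets of the smaller graph. Each of the other groups determines one coefficient and supplies one tight point. No hyperpaths, ranks of incidence matrices, dimensions of intermediate faces or lifting theorems are needed. The only fact we use about strong hypertrees is how many vertices they have.

Two ingredients come from earlier work. Taking one maximizer per coefficient is the classical device of sequential lifting [5,6], also used in [8, Theorem 2.1]. Lemma 3.1 below is the $0/1$ form of [8, Lemmas 3.2 and 3.3], for which we give a shorter argument.

## 2 Preliminaries

For $R\subseteq V$, write $x_R=\sum_{v\in R}x_v$. The stable set polytope of a graph with $m$ vertices contains the origin and the unit vectors, so it has dimension $m$. Hence a valid inequality defines a facet of it if and only if it is tight at $m$ affinely independent stable sets and strict at some stable set.

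A $k$-uniform *strong hypertree* is a hypergraph built as follows. Start with $k$ vertices forming one hyperedge. Then repeatedly add a new vertex, together with a hyperedge consisting of that vertex and $k-1$ vertices of an existing hyperedge. This is the recursive definition of [8], read forwards. If there are $q$ hyperedges, their union is the whole vertex set and has $k+q-1$ elements.

Call an ordering $Q_1,\dots,Q_r$ of the hyperedges *admissible* if, for every $s$, the hyperedges $Q_s,\dots,Q_r$ form a strong hypertree on their union. The reverse of the order of construction is an example. In an admissible ordering, $|Q_s\cup\dots\cup Q_r|=k+r-s$ for every $s$. Therefore,

$$\text{for } t<r,\quad Q_t \text{ has exactly one vertex } u_t \text{ outside } Q_{t+1}\cup\dots\cup Q_r. \tag{1}$$

## 3 The procedure

Let $T=(V_T,\mathcal Q_T)$ be a $k$-uniform strong hypertree whose $r$ hyperedges are cliques of $G$, and put $V_0=V\setminus V_T$. Assume that

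- $V_T$ is partitioned into stable sets $V_1,\dots,V_k$, called *classes*;
- no edge joins $V_k$ to $V_0$.

In [8] it is also required that the cliques be maximal and that no vertex of $V_0$ have neighbors in every class. Both conditions follow from the two above, and we will not use them. Since a hyperedge is a $k$-clique and there are $k$ classes, *each class meets each hyperedge exactly once*.

Form $G_T$ by deleting $V_k$ and, for each $i<k$, contracting $V_i$ to one of its vertices $v_i$. The vertices $v_1,\dots,v_{k-1}$ are pairwise adjacent in $G_T$, because any hyperedge contains an edge between any two classes. The vertex set of $G_T$ is $W=V_0\cup\{v_1,\dots,v_{k-1}\}\subseteq V$, and $|V_T|=k+r-1$ gives

$$|V|=|W|+r. \tag{2}$$

**Lemma 3.1** *The stable sets of $G_T$ are exactly the sets $S\cap W$, where $S$ is a stable set of $G$ that meets every hyperedge of $T$.*

**Proof.** Fix an admissible ordering, and let $S$ be a stable set meeting every hyperedge. It has exactly one vertex in $Q_r$, so it agrees on $Q_r$ with some class $V_i$. If $S$ and $V_i$ agree on $Q_{t+1}\cup\dots\cup Q_r$, then by (1) they agree on $Q_t\setminus\{u_t\}$. They then agree at $u_t$ too, since both meet $Q_t$ exactly once. By downward induction, $S\cap V_T=V_i$.

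Thus the stable sets meeting every hyperedge are exactly the sets $A\cup V_i$, where $A\subseteq V_0$ is stable and has no neighbor in $V_i$. For $i<k$, intersecting them with $W$ gives the stable sets of $G_T$ that contain $v_i$. For $i=k$, every stable $A\subseteq V_0$ is allowed, and we get the stable sets of $G_T$ contained in $V_0$. □

We can now prove the theorem of Xavier and Campêlo. Write $\pi x=\sum_{v\in W}\pi_vx_v$, whether $x$ lies in $\mathbb R^W$ or in $\mathbb R^V$.

**Theorem 3.2** *Let $G$ and $T$ be as above, let $Q_1,\dots,Q_r$ be an admissible ordering of $\mathcal Q_T$, and let $\pi x\le\pi^*$ define a facet of $\mathrm{STAB}(G_T)$. For $t=1,\dots,r$, put*

$$P_t=\{x\in\mathrm{STAB}(G): x_{Q_t}=0,\ x_{Q_i}=1\text{ for all } i>t\},$$

$$\alpha_t=\max\Big\{\pi x+\sum_{i=1}^{t-1}\alpha_i(x_{Q_i}-1): x\in P_t\Big\}-\pi^*.$$

*Then these maxima exist, and*

$$f(x):=\pi x+\sum_{i=1}^{r}\alpha_i(x_{Q_i}-1)\le\pi^*$$

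*defines a facet of $\mathrm{STAB}(G)$.*

**Proof.** Define the *level* of a stable set $S$ of $G$ as the largest $t$ with $S\cap Q_t=\emptyset$, or as $0$ if there is no such $t$. For $t\ge1$, the set $P_t$ is a face of $\mathrm{STAB}(G)$, so it is the convex hull of the stable sets of level $t$. Such sets exist: the empty set has level $r$, and for $t<r$, removing $u_t$ from its class leaves a set of level $t$, by (1). So every $\alpha_t$ is defined.

*Level $0$.* Here $f(S)=\pi(S\cap W)$, and by Lemma 3.1, $S\cap W$ ranges over the stable sets of $G_T$. Hence $f\le\pi^*$ on this level, with strict inequality at some set and with equality at $|W|$ sets whose restrictions to $W$ are affinely independent. These $|W|$ sets are then affinely independent themselves.

*Level $t\ge1$.* Here the terms of $f$ with $i>t$ vanish, and the term with $i=t$ equals $-\alpha_t$. The definition of $\alpha_t$ therefore says precisely that the maximum of $f$ on this level is $\pi^*$. Let $S_t$ attain it.

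Every stable set has a level, so $f(x)\le\pi^*$ is valid. List the $|W|$ tight sets of level $0$, followed by $S_1,\dots,S_r$. All sets listed before $S_t$ satisfy $x_{Q_t}=1$ and $S_t$ does not, so $S_t$ lies outside their affine hull. By (2), the list consists of $|V|$ affinely independent tight stable sets. As the inequality is strict at some stable set, it defines a facet. □

The same proof allows more orderings than [8] does.

**Corollary 3.3** *The conclusion of Theorem 3.2 holds for every ordering of $\mathcal Q_T$, admissible or not, for which $P_1,\dots,P_r$ are all non-empty.*

**Proof.** The statements of Lemma 3.1 and (2) involve no ordering. Admissibility of the given ordering was used only to show that each $P_t$ is non-empty. □

**Example 3.4** Let $G$ be the wheel with rim $1,3,4,5,6$, in this cyclic order, and hub $2$. Take $Q_1=\{1,2,3\}$ and $Q_2=\{2,3,4\}$, with classes $V_1=\{1,4\}$, $V_2=\{2\}$ and $V_3=\{3\}$. Then $G_T$ is the complete graph on $\{1,2,5,6\}$, and we lift $x_1+x_2+x_5+x_6\le1$. The tight sets of level $0$ are $\{1,4\}$, $\{2\}$, $\{3,5\}$ and $\{3,6\}$. Level $1$ gives $S_1=\{4,6\}$ and $\alpha_1=0$. Level $2$ gives $S_2=\{1,5\}$ and $\alpha_2=1$. These six sets certify that the wheel inequality

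$$x_1+2x_2+x_3+x_4+x_5+x_6\le2$$

defines a facet.

**Example 3.5** Let $T$ be the path $a,b,c,d$, with classes $\{a,c\}$ and $\{b,d\}$. The ordering $Q_1=\{b,c\}$, $Q_2=\{a,b\}$, $Q_3=\{c,d\}$ is not admissible, since $Q_2$ and $Q_3$ are disjoint. If $a$ and $d$ are non-adjacent in $G$, then $\{a,d\}$, $\{c\}$ and $\emptyset$ have levels $1$, $2$ and $3$, so Corollary 3.3 applies. If they are adjacent, then $P_1$ is empty and $\alpha_1$ is undefined. Thus the hypothesis of the corollary is strictly weaker than admissibility, but it does not hold automatically.
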